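\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,thmtools,thm-restate,hyperref}
\declaretheorem{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{corollary}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Algebraic Methods for Masked Products in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{masked products} in the congested clique: the product of two integer matrices is too large to communicate, and each of the $n$ nodes wants $n$ of its entries, at positions that no other node knows. For matrices with at most $n^2$ polynomially bounded entries and inner dimension between $n^{1/3}$ and $n$, we give a randomised algorithm that runs in $O(n^{0.217})$ rounds. Implementations of school-book multiplication need $\tilde\Omega(n^{1/3})$ rounds. The applications, also randomised, include:
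\begin{itemize}
\item[--] the product of a sparse matrix with $n^2$ non-zero entries in unknown positions and a dense matrix of the above shape in $O(n^{0.217})$ rounds,
\item[--] minimum witnesses for an $n\times n$ Boolean product in $O(n^{0.18})$ rounds, where the natural combination of the ring and semiring algorithms takes $n^{1/4+o(1)}$ rounds even if $\omega=2$, and
\item[--] all-pairs lowest common ancestors in directed acyclic graphs, and all-pairs bottleneck widths in directed graphs with vertex capacities, in $O(n^{0.18})$ rounds.
\end{itemize}
The exponents of dense matrix multiplication and of shortest paths are not improved.
\end{abstract}

\begin{table}[b!]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Problem & This work & Earlier techniques\\
\midrule
masked product & $O(n^{0.217})$ & $\tilde O(n^{1/3})$\\
sparse times dense matrix & $O(n^{0.217})$ & $\tilde O(n^{1/3})$\\
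\midrule
minimum witnesses & $O(n^{0.18})$ & $n^{1/4+o(1)}$\\
lowest common ancestors & $O(n^{0.18})$ & $n^{1/4+o(1)}$\\
bottleneck widths (vertex capacities) & $O(n^{0.18})$ & $n^{1/4+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Round complexities. The first two rows are worst cases over the shapes allowed in Theorem~\ref{thm:mask}. The last column shows what we obtain by adapting the methods of \cite{ckklps,legall}; we know of no published bounds for these problems.}\label{tab}
\end{table}

\section{Introduction}

Many of the fastest graph algorithms in the congested clique rest on matrix multiplication. Censor-Hillel, Kaski, Korhonen, Lenzen, Paz and Suomela~\cite{ckklps} showed that an $n\times n$ product takes $O(n^{1/3})$ rounds over a semiring and $O(n^{1-2/\omega+\varepsilon})$ rounds over the integers, where $\omega$ is the exponent of matrix multiplication.

The model has $n$ nodes that work in synchronous rounds. In each round, every node may send a separate message of $O(\log n)$ bits to every other node. Local computation is free, although polynomial time suffices for everything in this paper.

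The ring algorithm of \cite{ckklps} gains nothing when only a few entries of the product are wanted. Each node multiplies two linear combinations of blocks, and the result contributes to many blocks of the output. If these blocks are wanted at different positions, the node has to supply the union of all these positions.

Our main idea is to take linear combinations of the \emph{requests} as well. Reading an entry of a matrix is a polynomial of logarithmic degree in the bits of its position. We construct a matrix multiplication identity that remains valid when its output is passed through such a polynomial, with an exponent that does not depend on the degree. Table~\ref{tab} summarises the results.

\subsection{Masked Products on a Congested Clique}

Throughout, matrix entries are integers of absolute value $n^{O(1)}$. Dense matrices are spread evenly over the nodes in a layout known to everyone. Our algorithms always give the correct output, and their running times hold with high probability.

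\begin{theorem}\label{thm:mask}
Let $n^{1/3}\le b\le n$ and $ab\le n^2$, let $S$ be an $a\times b$ matrix, and let $T$ be a $b\times a$ matrix. Suppose that each node holds a private list of at most $n$ positions in $[a]\times[a]$. Then all nodes can learn the entries of $ST$ at their positions in $O(n^{0.217})$ rounds with high probability.
\end{theorem}

For example, if $b=n^{1/2}$ and $a=n^{3/2}$, the full product has $n^3$ entries, and fetching a row and a column for each request takes $n^{1/2}$ rounds. Outside the stated range of $b$, there are simple ways to beat $n^{1/3}$: fetching rows and columns takes $O(b)$ rounds, and for $b>n$ the full product is small. The proof of Theorem~\ref{thm:mask} is elementary and uses no bound on $\omega$.

Running the algorithm backwards multiplies a sparse matrix by a dense one.

\begin{restatable}{corollary}{corsparse}\label{cor:sparse}
Let $n^{1/3}\le b\le n$ and $ab\le n^2$. Let $R$ be an $a\times a$ matrix given by its non-zero entries, at most $n$ per node, and let $B$ be an $a\times b$ matrix. Then $RB$ can be computed in $O(n^{0.217})$ rounds with high probability.
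\end{restatable}

\paragraph{Lower bounds.}
In Section~\ref{sec:lower} we show that, for every $b$ in this range, implementations of school-book multiplication need $\Omega(n^{1/3}/\log n)$ rounds for the problem of Theorem~\ref{thm:mask}.

\subsection{Applications in Witness and Path Problems}

\paragraph{Minimum witnesses.}
For Boolean matrices $S$ and $T$, a \emph{witness} of $(u,v)$ is an index $w$ with $S_{uw}=T_{wv}=1$. Finding some witness for every pair costs little more than one product~\cite{ckklps}. Finding the smallest witness appears to be harder. The usual approach~\cite{ckl} cuts the inner dimension into $r$ intervals, computes one product per interval, and then searches the first interval that contains a witness. In the congested clique, the $rn^2$ outputs of the first phase take about $r$ rounds, whatever $\omega$ is. The second phase takes about $(n/r)^{1/3}$ rounds with the semiring algorithm. These costs balance at $n^{1/4}$.

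\begin{restatable}{theorem}{thmwitness}\label{thm:witness}
For two $n\times n$ Boolean matrices, the minimum witness of every pair that has one can be computed in $O(n^{0.18})$ rounds with high probability.
\end{restatable}

This theorem, and hence the next corollary, also uses the recent bounds for rectangular matrix multiplication quoted in Lemma~\ref{lem:rect}.

\paragraph{Ancestors and bottlenecks.}
A common ancestor of two vertices in a directed acyclic graph is \emph{lowest} if none of its proper descendants is a common ancestor. In a graph with vertex capacities, the \emph{width} of a path is the least capacity of its internal vertices.

\begin{restatable}{corollary}{corpaths}\label{cor:paths}
For $n$-vertex graphs, each of the following can be computed for all pairs of vertices in $O(n^{0.18})$ rounds with high probability:
\begin{enumerate}
\item a lowest common ancestor, if there is one, in a directed acyclic graph;
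\item the maximum width of a path, in a directed graph with $O(\log n)$-bit vertex capacities.
\end{enumerate}
\end{restatable}

\subsection{Additional Related Work}

Le Gall~\cite{legall} extended the ring algorithm of \cite{ckklps} to rectangular products and to batches of products. The sparse multiplication algorithms of \cite{clt,cdkl} distribute the school-book products according to the non-zero entries, and they work over semirings. Gupta, Suomela and Vahidi~\cite{gsv} study sparse products in the \emph{supported} low-bandwidth model, where the positions are known in advance. Here the positions are part of the input, and their description can be as long as the matrices.

In the centralised setting, Alman and Vassilevska Williams~\cite{av} recently showed that selected entries of a thin product can be computed polynomially faster than both the full product and the separate inner products. Alman, Nogler and Vassilevska Williams~\cite{anv} widened the range of shapes and applied the result to minimum witnesses. We take from these works the idea of using an identity in which each output depends on few of the multiplications. Their bounds count operations, whereas we must bound the amount of data that reaches each node. The centralised reductions behind Corollary~\ref{cor:paths} are due to Czumaj, Kowaluk and Lingas~\cite{ckl} and to Shapira, Yuster and Zwick~\cite{syz}.

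The ingredients of our identity also have a history. The inclusion--exclusion formula~\eqref{eq:ie} is a tensor power of the starting identity of Strassen's laser method~\cite{strassen}; related families of windows appear in \cite{bg}. The sum-of-squares argument in~\eqref{eq:sos} is in the tradition of Behrend~\cite{behrend}, and it is modelled on the step that separates tensors sharing one mode in the proof of $\omega\le 9/4$~\cite{openai}. We extend that step from a linear mode to a mode of logarithmic degree. Evaluating a polynomial on linear combinations of its inputs is familiar from instance hiding and coded computing~\cite{bf,lcc}.

\section{Masked Product Algorithm}

We prove a version of Theorem~\ref{thm:mask} for a batch of products, which we need for minimum witnesses. Fix
\[ \beta=1.276,\qquad\text{so that}\qquad 1-1/\beta<0.21631 . \]

\begin{theorem}\label{thm:batch}
Let $\varepsilon>0$ be a constant, let $1\le r\le n$, and write $p=n/r$. Suppose we are given $r$ pairs of an $a\times b$ matrix and a $b\times a$ matrix, where $p^{1/3}\le b\le n$ and $rab\le n^2$. Each node privately requests at most $n$ entries from the $r$ products. Then all requests can be answered in $O(p^{1-1/\beta}n^{\varepsilon})$ rounds with high probability.
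\end{theorem}

Theorem~\ref{thm:mask} is the case $r=1$. Section~\ref{sec:tasks} defines a class of tasks in which requests can be added to each other. Section~\ref{sec:share} gives the identity that reduces such tasks to smaller ones, Section~\ref{sec:rec} analyses the resulting recursion, and Section~\ref{sec:impl} implements it in the congested clique. Logarithms are to base two, and $n$ is assumed to be sufficiently large.

\subsection{Tasks and Reductions}\label{sec:tasks}

\paragraph{Preliminaries.}
We work in a prime field $\F$ with $n\le|\F|\le n^{O(1)}$, large enough that the integer outputs can be recovered from their residues. We fix even integers $d=O(\log n)$ and $k=\Theta(\log n)$, to be chosen later, and write $g=2^{d/2}$.

Index the entries of a $g\times g$ matrix $P$ by strings $e\in\{0,1\}^d$. A \emph{query} is a tuple $z=(z_1,\dots,z_d)$ of vectors in $\F^2$, and its value on $P$ is
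\[ P\langle z\rangle=\sum_{e\in\{0,1\}^d}P_e\prod_{l=1}^d z_l[e_l]. \]
If every $z_l$ is a unit vector, this is a single entry of $P$, and every entry arises in this way.

\paragraph{Tasks.}
A \emph{task} of \emph{shape} $(q,b,\sigma)$ consists of a $qg\times b$ matrix $S$, a $b\times qg$ matrix $T$, and a $q\times q\times\sigma$ array $Z$ of queries. View $ST$ as a $q\times q$ grid of $g\times g$ \emph{cells}. The \emph{answer} $F(S,T,Z)$ is the array that holds, at index $(u,v,j)$, the value of the query $Z_{uvj}$ on the cell $(u,v)$. The \emph{matrix size} and \emph{query size} of the task are
\[ \mu=qgb\qquad\text{and}\qquad\nu=q^2\sigma . \]
Write $Z=(Z_1,\dots,Z_d)$, where $Z_l$ collects the $l$th vectors of all queries. Then $F(S,T,Z_1,\dots,Z_d)$ is linear in each of its $d+2$ arguments.

\paragraph{Reductions.}
A collection of \emph{parent} tasks \emph{reduces} to a collection of \emph{child} tasks if
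\begin{itemize}
\item[--] each field element in the input of a child is a linear combination of at most $8^k$ input elements of the parents, and
\item[--] each element in the answer of a parent is a linear combination of at most $8^k$ answer elements of the children,
\end{itemize}
where the combinations do not depend on the contents of the tasks.

The simplest example is \emph{splitting}. Cutting the rows of $S$ and the columns of $T$ into $2^k$ bands each reduces a task of shape $(2^kq,b,\sigma)$ to $4^k$ tasks of shape $(q,b,\sigma)$.

\subsection{The Sharing Reduction}\label{sec:share}

\begin{lemma}\label{lem:share}
There are a power of two $m$ and an integer $K$ with
\[ 2^{k-o(k)}\le m\le 2^k\qquad\text{and}\qquad m\le K\le 2^{k+o(k)} \]
such that the following holds for $Q\in\{8,16\}$. Any $m$ tasks of shape $(Q^{k/2}q,\,mb,\,\sigma)$ reduce to a collection that has, for each $j=0,\dots,k$, exactly $K\binom kj Q^{k-j}$ tasks of shape $(q,b,Q^j\sigma)$.
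\end{lemma}

For $j=0$ there are about $Q^k$ children per parent, just as if we had cut the rows and columns into $Q^{k/2}$ bands. The gain is that the inner dimension also drops by a factor of $m$. The children with $j>0$ are correction terms.

\paragraph{Preliminaries.}
Let $B=2^{\lceil\sqrt k\rceil}$, let $D$ be the largest integer with $B^D\le\binom k{k/2}$, and put $H=\{0,\dots,B-1\}^D$ and $m=|H|$. Then $D\le\sqrt k$ and $m=2^{k-O(\sqrt k)}$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm on $\mathbb Z^D$.

Index the parents by $h\in H$, and give them distinct \emph{windows} $W_h\subseteq[k]$ of size $k/2$. Write $\overline W_h=[k]\setminus W_h$. In task $h$, we cut
\begin{itemize}
\item[--] the rows of $S$ into $Q^{k/2}$ bands, indexed by $[Q]^{W_h}$,
\item[--] the columns of $T$ into $Q^{k/2}$ bands, indexed by $[Q]^{\overline W_h}$, and
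\item[--] the inner dimension into $m$ bands, indexed by $w\in H$.
\end{itemize}
Denote the resulting blocks by $S^h[\cdot,w]$ and $T^h[w,\cdot]$. A string $i\in[Q]^k$ names a row band and a column band of task $h$. Let $Z^h[i]$ be the array of queries where these bands meet. The corresponding part of the answer is
\begin{equation}\label{eq:goal}
O^h[i]=\sum_{w\in H}F\bigl(S^h[i|_{W_h},w],\ T^h[w,i|_{\overline W_h}],\ Z^h[i]\bigr).
\end{equation}

\paragraph{Overview.}
We first encode the $m$ tasks so that they all use the same queries. After this step, only the sum of their answers is needed. We then add up the matrices of the different tasks. The unwanted products between two different tasks ignore some coordinates of $i$, so they can be subtracted with the help of fewer matrices.

\paragraph{Algorithm description.}
\begin{description}
\item[Step 1: Merging the queries.] With formal variables $t=(t_1,\dots,t_D)$ and $y$, define
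\begin{align*}
\hat Z[i]&=\sum_{f\in H}t^{f}\,y^{|f|^2}\,Z^f[i],\\
\hat S^h[i]&=\sum_{w\in H}t^{\,w-(d+1)h}\,y^{\,2\langle h,w\rangle-(d+1)|h|^2}\,S^h[i|_{W_h},w],\\
\hat T^h[i]&=\sum_{w'\in H}t^{-w'}\,y^{-2\langle h,w'\rangle}\,T^h[w',i|_{\overline W_h}],
\end{align*}
and consider the array of Laurent polynomials
\[ G_i=\sum_{h\in H}F\bigl(\hat S^h[i],\hat T^h[i],\hat Z[i]\bigr). \]
In $G_i$, the exponents of each of $t_1,\dots,t_D$ have absolute value below $(d+2)B$, and those of $y$ have absolute value below $(d+3)DB^2$. Hence each coefficient of $G_i$ is a fixed linear combination of its values on a grid $\Gamma\subseteq(\F\setminus\{0\})^{D+1}$ with
\[ K=\bigl(2(d+2)B\bigr)^D\cdot 2(d+3)DB^2=m\cdot 2^{O(\sqrt k\log k)} \]
points. Each side of the grid has $n^{o(1)}$ points, so the field is large enough.

\item[Step 2: Merging the matrices.] At each point of $\Gamma$ and for each $U\subseteq[k]$, form
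\[ S_U[i]=\sum_{h\,:\,U\cap W_h=\emptyset}\hat S^h[i]\qquad\text{and}\qquad T_U[i]=\sum_{h'\,:\,U\subseteq W_{h'}}\hat T^{h'}[i]. \]
Neither matrix depends on the coordinates of $i$ in $U$.

\item[Step 3: Forming the children.] Create one child for each point of $\Gamma$, each set $U$, and each assignment to the coordinates of $i$ outside $U$. Its matrices are $S_U[i]$ and $T_U[i]$. Its query array is the cell-by-cell concatenation of the $Q^{|U|}$ arrays $\hat Z[i]$ for which $i$ extends the assignment.

\item[Step 4: Recovering the answers.] At each point of $\Gamma$, compute
\begin{equation}\label{eq:ie}
G_i=\sum_{U\subseteq[k]}(-1)^{|U|}F\bigl(S_U[i],T_U[i],\hat Z[i]\bigr)
\end{equation}
from the answers of the children. For each $f_0\in H$, obtain $O^{f_0}[i]$ by interpolation as the coefficient of $t^{-f_0}y^{-|f_0|^2}$ in $G_i$.
\end{description}

\paragraph{Analysis.}
We first verify~\eqref{eq:ie}. Since $F$ is bilinear in the matrices, the right-hand side contains $F(\hat S^h[i],\hat T^{h'}[i],\hat Z[i])$ with coefficient
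\[ \sum_{U\subseteq W_{h'}\setminus W_h}(-1)^{|U|}. \]
This is $1$ if $W_{h'}\subseteq W_h$ and $0$ otherwise. The windows are distinct and have equal sizes, so exactly the terms with $h=h'$ remain.

Next we identify the coefficient taken in Step 4. By multilinearity, $G_i$ is a sum over $h,w,w',f_1,\dots,f_d\in H$ of the arrays
\[ F\bigl(S^h[i|_{W_h},w],\ T^h[w',i|_{\overline W_h}],\ Z^{f_1}_1[i],\dots,Z^{f_d}_d[i]\bigr), \]
each multiplied by a monomial. This monomial equals $t^{-f_0}y^{-|f_0|^2}$ if and only if
\[ w-w'=(d+1)h-\sum_{l=0}^d f_l\qquad\text{and}\qquad\sum_{l=0}^d|f_l|^2+2\langle h,w-w'\rangle-(d+1)|h|^2=0 . \]
These are equations between exponents, so they hold over the integers. Substituting the first into the second gives
\begin{equation}\label{eq:sos}
\sum_{l=0}^d|f_l-h|^2=0 .
\end{equation}
The solutions are therefore exactly those with $f_0=f_1=\dots=f_d=h$ and $w=w'$. Their sum is $O^{f_0}[i]$, by~\eqref{eq:goal}.

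The numbers and shapes of the children can be read from Step 3. An input element of a child combines at most $m^2\le 8^k$ elements, and an answer element of a parent combines at most $2^kK\le 8^k$ elements. This proves Lemma~\ref{lem:share}.

\subsection{The Recursion}\label{sec:rec}

We now have three reductions: splitting, sharing with $Q=16$, and sharing with $Q=8$. Each of them divides the matrix size by a factor between $2^k$ and $2^{3k}$, and the query size by a factor between $1$ and $2^{4k}$. The next lemma shows that, however we weight the two sizes, one of the reductions keeps the total weight under control.

\begin{lemma}\label{lem:choice}
For every $s\in[0,\beta]$, one of the three reductions satisfies
\[ \sum_{\text{children}}\mu^s\nu^{\beta-s}\ \le\ 2^{o(k)}\sum_{\text{parents}}\mu^s\nu^{\beta-s}, \]
where the $o(k)$ term does not depend on $s$.
\end{lemma}

\begin{proof}
For splitting, the ratio of the two sums is $4^k\,2^{-ks}\,4^{-k(\beta-s)}=2^{k(s-0.552)}$. This settles $s\le 0.552$.

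For sharing, the ratio is
\[ \frac Km\sum_{j=0}^k\binom kj Q^{k-j}\,\bigl(mQ^{k/2}\bigr)^{-s}\,Q^{-(k-j)(\beta-s)}=2^{o(k)}\,\psi_Q(s)^k,
\qquad \psi_Q(s)=\frac{1+Q^{1-\beta+s}}{(2\sqrt Q)^s}. \]
Explicitly,
\[ \psi_{16}(s)=2^{s-1.104}+2^{-3s}\qquad\text{and}\qquad\psi_8(s)=2^{s/2-0.828}+2^{-5s/2}. \]
Both functions are convex, and
\begin{align*}
\psi_{16}(0.552)&<0.6821+0.3174<1, & \psi_{16}(0.78)&<0.7989+0.1976<1,\\
\psi_{8}(0.78)&<0.7382+0.2589<1, & \psi_{8}(1.276)&<0.8767+0.1096<1.
\end{align*}
So $Q=16$ works on $[0.552,0.78]$ and $Q=8$ works on $[0.78,\beta]$.
\end{proof}

The children of a sharing step have different query sizes. We therefore choose the reduction for each task according to its shape, in the spirit of Blackwell's approachability theorem~\cite{blackwell}.

Let $\eta>0$ be a sufficiently small constant, let $n^{\varepsilon}\le p=n/r$, and let $k$ be an even integer nearest to $\eta^2\log p$. In exponents of the form $O(\eta)$, the hidden constant is absolute.

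\begin{lemma}\label{lem:rec}
Consider at most $2r$ tasks of a common shape $(q,b,\sigma)$, where $q\ge p^{4/5}$ and $b\ge p^{1/3}$ are powers of two. Let $L$ satisfy $L<\mu\le Lp^{1/\beta}$ and $\nu\le Lp^{1/\beta}$. After $O(1)$ levels of reductions, with dummy tasks added as needed, all remaining tasks have matrix size at most $L$. Moreover, the sum of $\max\{1,\mu/L,\nu/L\}$ over all tasks on all levels is at most $np^{O(\eta)}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\eta\log p$. To a task with sizes $\mu$ and $\nu$, assign
\[ \Psi=\Bigl((\mu/L)^{1/\Lambda}+(\nu/L)^{1/\Lambda}\Bigr)^{\beta\Lambda}\qquad\text{and}\qquad\pi=\frac{\mu^{1/\Lambda}}{\mu^{1/\Lambda}+\nu^{1/\Lambda}}. \]
On each level, a task with $\mu\le L$ is left alone. To any other task we apply the reduction given by Lemma~\ref{lem:choice} for $s=\beta\pi$. Each reduction divides $\mu$ by at least $2^k$, so there are at most $(\log p)/k=O(1)$ levels of reductions.

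Sharing needs batches of $m$ tasks of one shape. We add $m$ dummy tasks at the start. Then every shape that occurs on a level occurs there at least $m$ times, because splitting multiplies the number of tasks and sharing creates at least $K\ge m$ children of each shape. Filling up the last batch of each shape with dummies therefore at most doubles the number of tasks of that shape.

We next check that the dimensions do not run out. Along any branch, $\mu$ is divided in total by less than $8^kp^{1/\beta}$. For small $\eta$ this is at most $p^{4/5}$, and it also bounds the total factor removed from $q$. A sharing step divides $b$ by $m$ and divides $\mu$ by $mQ^{k/2}\ge m^{5/2}$. So the total factor removed from $b$ is at most $p^{8/25}\le p^{1/3}$. All these factors are powers of two, and hence every division is exact.

Now suppose that a child has sizes $2^{-\xi}\mu$ and $2^{-\zeta}\nu$, where $0\le\xi,\zeta\le4k$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and then $1+x\le e^x$, we get
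\[ \frac{\Psi(\text{child})}{\Psi(\text{parent})}=\Bigl(\pi2^{-\xi/\Lambda}+(1-\pi)2^{-\zeta/\Lambda}\Bigr)^{\beta\Lambda}\le 2^{-s\xi-(\beta-s)\zeta}\cdot 2^{8k^2/\Lambda}. \]
By Lemma~\ref{lem:choice}, the sum of $\Psi$ grows by a factor of at most $2^{8k^2/\Lambda+o(k)}$ per level, dummies included. Over all levels this factor is $p^{8\eta+o(1)}$. At the start there are at most $2r+m$ tasks, each with $\Psi\le2^{\beta\Lambda}p$. Since $rp=n$, the sum of $\Psi$ over all tasks on all levels is at most $np^{O(\eta)}$.

Finally, every task has $\mu\ge2^{-3k}L$, and therefore
\[ \Psi\ge\max\{\mu/L,\nu/L\}^{\beta}\ge2^{-4k}\max\{1,\mu/L,\nu/L\}. \]
The claim follows because $2^{4k}=p^{O(\eta)}$.
\end{proof}

\subsection{Implementation in the Congested Clique}\label{sec:impl}

\paragraph{Preliminaries.}
Lenzen~\cite{lenzen} showed that $O(1)$ rounds suffice to route any set of messages in which each node sends and receives $O(n)$ words, and also to sort $O(n)$ keys per node. After sorting, each node can broadcast $O(1)$ words about its part of the list. In this way the nodes can number the groups of equal keys and rank the keys within each group. We also need to let many nodes read the same word.

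\begin{lemma}\label{lem:read}
Suppose that each node stores at most $M\ge n$ words and wants to read at most $M$ words whose locations it knows. If $M=O(n)$, or if the pattern of reads is known to all nodes, this takes $O(M/n)$ rounds.
\end{lemma}

\begin{proof}
Sort the reads by location, and let each node serve as a helper for $M$ consecutive reads. A helper fetches each of its locations once and forwards the word to the readers. Two consecutive helpers share at most one location, so fewer than $n$ fetches in total are repetitions. Thus every node sends and receives $O(M)$ words. If $M=O(n)$, we apply \cite{lenzen} directly. If the pattern is known to all, the sorting is local, and an edge colouring divides the messages into $O(M/n)$ routing instances.
\end{proof}

\paragraph{Algorithm description.}
We now give the algorithm of Theorem~\ref{thm:batch}. Let $N=\lceil np\rceil$, so that $ab\le N$. By sorting, we may assume that no entry is requested twice.

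\begin{description}
\item[Step 1: Spreading the requests.] Divide the requests for each product into as few groups of size at most $N$ as possible. This gives at most $2r$ groups, each of which receives its own copy of its two matrices. Within a group, replace every row of the first matrix by as few copies as possible, each serving at most $b$ requests. Do the same for the columns of the second matrix. A group now has at most $a+N/b\le2N/b$ rows, and likewise for columns. Pad both numbers to a power of two $a'\in[2N/b,4N/b)$, and pad the inner dimension to a power of two $b'\in[b,2b)$.

If $p<n^{\varepsilon}$, give each node at most two whole groups, answer the requests locally, and stop.

\item[Step 2: Forming the tasks.] Let $q$ be the power of two in $[p^{4/5},2p^{4/5})$, and let $g=a'/q$. Note that $q\le p\le N/b$ and $q^2\le N$. Permute the rows and the columns by two independent, uniformly random affine bijections of the field with $a'$ elements; one node chooses and broadcasts them. Let $\sigma=\lceil6N/q^2\rceil+1$, and turn each group into a task of shape $(q,b',\sigma)$. A cell with at most $\sigma$ requests receives the corresponding unit-vector queries. The requests in all other cells are postponed, and unused queries are zero.

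\item[Step 3: Reducing.] Let $L=8N/p^{1/\beta}$. The tasks have $2N\le\mu\le8N$ and $\nu\le8N$, so Lemma~\ref{lem:rec} applies. Compute the inputs of the tasks level by level, spreading the field elements of each level evenly over the nodes.

\item[Step 4: Solving.] Divide each final task into $\lceil\nu/\lceil L\rceil\rceil$ jobs, each consisting of both matrices and at most $\lceil L\rceil$ queries. Spread the jobs evenly over the nodes, which solve them locally.

\item[Step 5: Assembling the answers.] Compute the answers of the tasks level by level in reverse order, and return them to the requesting nodes. If some request is still unanswered, repeat from Step 2.
\end{description}

\paragraph{Analysis.}
The groups have total size $O(rN)=O(n^2)$. Hence Steps 1 and 2 take $O(\log n)$ rounds, by sorting and Lemma~\ref{lem:read}. The case $p<n^{\varepsilon}$ takes $O(p)$ further rounds.

The reductions depend only on the shapes, so their communication pattern is known to all nodes. By Lemma~\ref{lem:rec}, each level contains at most $O(d)\cdot Lnp^{O(\eta)}$ field elements. Each of them is computed from at most $8^k=p^{O(\eta)}$ others. The same lemma shows that there are at most $np^{O(\eta)}$ jobs, each of size $O(dL)$. Thus every node stores and reads at most $Lp^{O(\eta)}$ words. By Lemma~\ref{lem:read}, Steps 3--5 take
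\[ (L/n)\,p^{O(\eta)}=O\bigl(p^{1-1/\beta+O(\eta)}\bigr) \]
rounds.

It remains to count the repetitions. Fix a request. In its group, at most $b$ requests share its row, at most $b$ share its column, and no other request shares both. Two distinct rows fall into the same band of $g$ rows with probability at most $1/q$, and the same holds independently for columns. So the expected number of other requests in its cell is at most
\[ N/q^2+2b/q\le3N/q^2 . \]
By Markov's inequality, the request is postponed with probability at most $1/2$. With high probability, $O(\log n)$ repetitions answer all requests. Choosing $\eta$ small enough in terms of $\varepsilon$ proves Theorem~\ref{thm:batch}.

\section{Upper Bounds}

\subsection{Sparse Times Dense Matrices}

We use the transposition principle~\cite{bcs}, which preserves communication costs.

\corsparse*

\begin{proof}
Consider the algorithm of Theorem~\ref{thm:mask} with $T=B^{\top}$, where the requests are the non-zero positions of $R$. First run all parts of it that do not depend on $S$. What remains is a linear computation over $\F$. Its communication pattern does not depend on $S$, and each node only forms linear combinations whose coefficients it now knows. It computes the map
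\[ S\ \longmapsto\ \Bigl(\sum_w S_{uw}B_{vw}\Bigr)_{(u,v)\,:\,R_{uv}\ne0}. \]
Execute its rounds in reverse order, sending each message in the opposite direction and replacing each local linear map by its transpose. This takes the same number of rounds and computes the transposed map. On the input $(R_{uv})$, the output at $(u,w)$ is $\sum_vR_{uv}B_{vw}$.
\end{proof}

\subsection{Minimum Witnesses}

Since a node can simulate two nodes, we assume from now on that $n$ is a power of two.

\paragraph{The dense phase.}
We use the following extension of the bound $\omega\le9/4$~\cite{openai}. It is due to Uzna\'nski and to Amanov, van den Berg and Zuiddam~\cite{avz}; see \cite[Theorem 2.2]{bg} and \cite[(1.1)]{anv} for statements.

\begin{lemma}[\cite{avz}]\label{lem:rect}
Let $0<\alpha/2\le\gamma\le\alpha$. Over the rationals, there are bilinear algorithms that multiply a $\lceil c^{\alpha}\rceil\times\lceil c^{\gamma}\rceil$ matrix by a $\lceil c^{\gamma}\rceil\times\lceil c^{\alpha}\rceil$ matrix using $c^{(\alpha+2\gamma)^2/(4\gamma)+o(1)}$ multiplications, as $c\to\infty$.
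\end{lemma}

The next lemma follows by the method of \cite{ckklps,legall}.

\begin{lemma}\label{lem:dense}
Let $r=\Theta(n^{0.175})$ be a power of two. Then $r$ products of an $n\times n/r$ matrix and an $n/r\times n$ matrix can be computed in $O(n^{0.179})$ rounds.
\end{lemma}

\begin{proof}
For $\alpha=0.4105$ and $\gamma=0.2355$, the exponent in Lemma~\ref{lem:rect} is below $0.8249$. Fix a constant $c$ for which at most $c^{0.825}$ multiplications suffice, take the $\lceil\log_cn\rceil$th tensor power of the algorithm, and clear denominators. This gives an algorithm for the shape $\lceil n^{\alpha}\rceil\times\lceil n^{\gamma}\rceil\times\lceil n^{\alpha}\rceil$ with $O(n^{0.825})$ multiplications and $O(\log n)$-bit coefficients.

Apply it blockwise to each of the $r$ products. All blocks have $O(n^{0.5895})$ rows and columns, and hence $O(n^{1.179})$ entries. In total there are $O(n)$ input blocks, block products and output blocks. Make each node responsible for $O(n^{0.179})$ positions, the same in all blocks, so that linear combinations of blocks are computed locally. Give each node $O(1)$ block products. In every step, a node sends and receives $O(n^{1.179})$ words.
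\end{proof}

\paragraph{The search phase.}
We finish with a binary search in which every pair of indices asks about its own interval.

\thmwitness*

\begin{proof}
Regard the matrices $S$ and $T$ as integer matrices, and let $r_0$ be the power of two in $[n^{0.175},2n^{0.175})$. Cut $[n]$ into $r_0$ equal intervals $I$, and compute all products $S[*,I]\,T[I,*]$ by Lemma~\ref{lem:dense}. In $O(r_0)$ further rounds, node $u$ receives row $u$ of each product. For every $v$, it now knows the first interval that contains a witness of $(u,v)$, if there is one.

Now let $r=2r_0,4r_0,\dots,n$. At the start of step $r$, the minimum witness of each pair is known to lie in a particular dyadic interval of length $2n/r$. Node $u$ requests entry $(u,v)$ of $S[*,I]\,T[I,*]$, where $I$ is the first half of the interval for $(u,v)$. It keeps the first half if this entry is non-zero, and the second half otherwise.

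Step $r$ is an instance of Theorem~\ref{thm:batch} with $a=n$ and $b=p=n/r\le n^{0.825}$. Since $0.825\cdot0.21631<0.1785$, it takes $O(n^{0.179})$ rounds. There are $O(\log n)$ steps.
\end{proof}

\subsection{Ancestors and Bottlenecks}

A Boolean product takes $O(n^{0.158})$ rounds~\cite{ckklps}, so a polylogarithmic number of them fits within our time bound. In particular, we can compute the reflexive transitive closure $E^*$ of a Boolean matrix $E$ by repeated squaring.

\corpaths*

\begin{proof}
For the first part, compute the reachability relation and order the vertices by decreasing number of ancestors. Put $S_{uw}=T_{wu}=1$ if $w$ is an ancestor of $u$. The witnesses of $(u,v)$ are the common ancestors. A proper descendant of $w$ has more ancestors than $w$, so the minimum witness is a lowest common ancestor.

For the second part, number the vertices in order of non-increasing capacity. Let $X_{uw}=1$ if there is a non-empty walk from $u$ to $w$ whose internal vertices are all smaller than $w$. Define $Y_{wv}$ in the same way for walks from $w$ to $v$.

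Pairs joined by an edge have infinite width, so consider distinct $u$ and $v$ with no edge from $u$ to $v$. The largest internal vertex of any path from $u$ to $v$ is a witness of $(u,v)$ in $XY$. Conversely, a witness $w$ gives a path whose internal vertices are at most $w$. Hence the maximum width is the capacity of the minimum witness.

It remains to compute $X$; the matrix $Y$ is obtained symmetrically. For a dyadic interval $I$, let $E_I$ be the $n\times|I|$ matrix that records the non-empty walks ending in $I$ whose internal vertices are smaller than $\min I$. Then $E_{[n]}$ is the adjacency matrix, and $E_{\{w\}}$ is column $w$ of $X$. If $I$ has first half $J$ and second half $J'$, then cutting walks at their vertices in $J$ gives
\[ E_J=E_I[*,J]\qquad\text{and}\qquad E_{J'}=E_I[*,J']\ \vee\ E_I[*,J]\;E_I[J,J]^*\;E_I[J,J']. \]
For all intervals of one length, the matrices $E_I$ together form an $n\times n$ matrix, and the factors $E_I[J,J]$ and $E_I[J,J']$ fit into block-diagonal $n\times n$ matrices. So each length costs $O(\log n)$ Boolean products, and $X$ costs $O(\log^2n)$.
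\end{proof}

\section{Lower Bounds}\label{sec:lower}

As in \cite{ckklps}, we prove a lower bound only for a restricted class of algorithms. In a \emph{school-book implementation} of the masked product, each term $S_{uw}T_{wv}$ of a requested entry is formed at a node that holds both factors. A message carries $O(1)$ items, each of which is a matrix entry or a partial sum for one requested entry. The bound holds even if the requested positions are known to everyone.

\begin{theorem}
Let $n^{1/3}\le b\le n$ and $a=\lfloor n^2/b\rfloor$. There is a set of at most $n^2$ positions in $[a]\times[a]$ for which every school-book implementation of the masked product takes $\Omega(n^{1/3}/\log n)$ rounds.
\end{theorem}

\begin{proof}
Request each position independently with probability $\delta=n^2/(2a^2)=\Theta(b^2/n^2)$. By Chernoff and union bounds, there is a constant $C$ and an outcome with between $n^2/4$ and $n^2$ requests in which every rectangle $U\times V$ contains at most
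\[ C\delta|U||V|+C(|U|+|V|)\log n \]
requests.

In $\tau\ge1$ rounds, a node holds at most $L=O(\tau n)$ matrix entries and contributes to at most $L$ requested entries. Let $U_w$ be the set of rows $u$ for which it holds $S_{uw}$, and let $V_w$ be the set of columns $v$ for which it holds $T_{wv}$. The number of terms with inner index $w$ that it forms is at most
\[ \min\{L,\,C\delta|U_w||V_w|\}+C(|U_w|+|V_w|)\log n\ \le\ \bigl(\sqrt{C\delta L}+C\log n\bigr)(|U_w|+|V_w|). \]
Summing over $w$, the node forms $O(L^{3/2}b/n+L\log n)$ terms. Some node must form at least $nb/4$ terms. Hence $L=\Omega(\min\{n^{4/3},\,nb/\log n\})$, and the claim follows.
\end{proof}

\section{Conclusions}

Algebraic cancellation saves communication even when the wanted entries of a product are sparse and their positions are private. The positions can be encoded along with the matrices, because the sum-of-squares argument handles a logarithmic number of factors at subpolynomial cost.

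The method has a clear limit. The requests may enter non-linearly, but~\eqref{eq:ie} needs the answer to be linear in both matrices. We therefore obtain no improvement for the distance product or for shortest paths. We also leave open the larger question suggested by \cite{ckklps}, whether free local computation can bring dense multiplication below $n^{1-2/\omega}$ rounds. A closer target is to decide whether masked products with private positions can be computed as fast as dense $n\times n$ products.

\end{document}
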